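\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\title{PiPeS: A New Agnostic Learner for Disjunctions\\ with Exponent $3/13$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time of distribution-free agnostic learning of disjunctions over $n$ variables.
We give a learner, called PiPeS, that reaches error $\OPT+\varepsilon$ in time
$\exp(n^{3/13}(\varepsilon^{-1}\ln n)^{O(1)})$.
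For constant $\varepsilon$, this lowers the exponent $1/3$ of Diakonikolas, Kane, and Ren (2025)
and of Chen, Patel, and Servedio (2025).
It is also below $1/4$, the best exponent obtainable by simulating quantum protocols for set disjointness.
We first treat instances with at most $k$ nonzero coordinates.
An algorithm named Sieve uses an inclusion--exclusion formula adapted to the data
to replace the classical $\sqrt{k}$ by $k^{3/7}$.
PiPeS then splits an arbitrary instance into one sparse set, which is passed to Sieve,
and several collections of lists that can be searched by bounded polynomials.
\end{abstract}

\section{Introduction}

Disjunctions are easy to learn from clean labels, but much less is known when the labels are arbitrary.
Let $(x,y)$ be drawn from an unknown distribution on $\{0,1\}^n\times\{0,1\}$,
and let $\OPT$ be the smallest error of a disjunction.
An \textit{agnostic learner} receives independent examples and must return a hypothesis, of any form,
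with error at most $\OPT+\varepsilon$.
The following question goes back to \citet{KSS94}:
\textit{How fast can disjunctions be learned agnostically, with no assumption on the distribution?}

Let $\varepsilon$ be a constant.
The $L_1$ polynomial regression algorithm \citep{KKMS08} runs in time
\begin{equation}\label{eq:half}
\exp\left(n^{1/2}\ln^{O(1)}n\right).
\end{equation}
No fixed set of features approximates all disjunctions with a smaller exponent \citep{KS10},
and correlational statistical queries do no better \citep{GKK20}.
\citet{DKR25} and \citet{CPS25} obtained time
\begin{equation}\label{eq:third}
\exp\left(n^{1/3}\ln^{O(1)}n\right).
\end{equation}
The algorithm of \citet{DKR25} makes about $d$ guesses,
after which a typical instance has $k=n/d$ coordinates that still matter.
It then uses polynomials of degree $\sqrt{k}$. Solving $d=\sqrt{n/d}$ gives \eqref{eq:third}.

Two obstacles stand in the way of a substantially faster learner.
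(i) Both steps above are tight when taken separately.
(ii) The usual source of low-rank approximations is a quantum protocol for set disjointness,
and such a protocol needs $\Omega(n^{1/4})$ qubits even when the two sets are independent \citep{BGK15}.
An exponent below $1/4$ therefore needs approximations of a different kind.

We construct such approximations.
They may be enormous on some instances,
and we arrange for those instances to be so rare that the $L_1$ error remains small.

\subsection{Main Results}

Throughout, $\tO(\cdot)$ hides a factor $(\varepsilon^{-1}\ln n)^{O(1)}$.

\subsubsection*{Running Time on Sparse Instances}

If every instance has at most $k$ nonzero coordinates,
then monotone disjunctions are agnostically learnable in time $\exp(\tO(k^{3/7}))$.
Polynomial regression takes time $\exp(\tO(k^{1/2}))$.

\subsubsection*{Running Time of PiPeS}

Under every distribution, disjunctions are agnostically learnable in time
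\begin{equation}\label{eq:main}
\exp\left(\tO\left(n^{3/13}\right)\right).
\end{equation}
This improves \eqref{eq:third} whenever $\varepsilon\geq n^{-o(1)}$.

\subsubsection*{Going Below the Exponent $1/4$}

Under every product distribution,
the disjointness matrix is within $L_1$ distance $\varepsilon$ of a matrix of rank $\exp(\tO(n^{3/13}))$.
Since $3/13<1/4$, the quantum lower bound does not extend to this notion of rank.

\subsubsection*{Refined Error Bound}

Error $(1+\varepsilon)\OPT+\beta$ can be reached in time $\exp(\tO(n^{3/13}))\cdot\mathrm{poly}(1/\beta)$.

\subsection{Related Work}

In polynomial time, \citet{ABS10} reach error $O(n^{1/3+a})\OPT+\varepsilon$ for every constant $a>0$,
and \citet{CMV23} give a proper algorithm with a similar ratio.
\citet{FK15} show that features other than monomials are much more efficient on symmetric distributions.
\citet{BFS86} showed that independence of the two sets makes disjointness easier.
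\citet{BGK15} give both upper and lower bounds of order $n^{1/4}$ for the quantum version.

We use several known ideas.
The greedy elimination of frequent variables (Lemma~\ref{lem:greedy}) follows \citet{DKR25}.
Conditioning on random coordinates to reduce correlations is the pinning argument of
\citet{Mon08} and \citet{RT12}.
Approximating a large union through small unions is due to \citet{LN90},
and approximating each term of an outer polynomial to very high accuracy is used by \citet{She20}.
Lemma~\ref{lem:search} is a polynomial counterpart of variable-time quantum search \citep{Amb10}.

\section{Problem Setting and Preliminaries}

\subsection{Notations}

By adding negated variables, we may restrict attention to monotone disjunctions.
We identify an instance $x$ with a subset of $[n]=\{1,\ldots,n\}$, and write
$$
f_S(x)=\I[x\cap S=\emptyset],\qquad S\subseteq[n].
$$
The disjunction on $S$ is $1-f_S$.
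We assume $1/n\leq\varepsilon\leq 1/10$, since exhaustive search meets our bounds for smaller $\varepsilon$.

Let $D$ be the uniform distribution on a multiset of $N\leq 2^n$ instances.
The symbols $\Prob$ and $\E$ refer to $x\sim D$ and to the coins of the algorithm.
In probabilities conditioned on a set of instances, the coins are held fixed.
Pointwise statements concern the support of $D$.

Given a set $X=X(x)$ and a cell $C$ of a partition of the instances, we write
$$
p_i=\Prob(i\in X\mid C),\qquad p_{i|j}=\Prob(i\in X\mid C,\ j\in X),\qquad p(V)=\sum_{i\in V}p_i .
$$
We add a superscript $C$ when the cell is not clear.
For a partition $\cC$, let $C(x)$ be the cell of $x$, and define
$$
\Phi(\cC)=\E\sum_i p_i^{C(x)}\ln\frac{1}{p_i^{C(x)}},\qquad \varphi(a,b)=a\ln\frac ab-a+b\geq0 .
$$
We use the following facts, in which $\cC'$ refines $\cC$.
\begin{align}
&0\leq\Phi(\cC)\leq 1+\E|X|\ln n,\label{eq:range}\\
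&\Phi(\cC)-\Phi(\cC')=\E\sum_i\varphi\left(p_i^{C'(x)},p_i^{C(x)}\right),\label{eq:drop}\\
&\varphi(a,b)\geq\gamma^2a/8\quad\text{if } a\geq(1+\gamma)b\text{ and }0<\gamma\leq1.\label{eq:phi}
\end{align}
The first follows from $p\ln(1/p)\leq p\ln n+1/n$.
The second holds because the new marginals average to the old ones.
The third follows from $\varphi(a,b)=a\int_0^{a/b-1}s(1+s)^{-2}\,\mathrm{d}s$.

\subsection{Dictionaries}

Fix a parameter $d\geq1$.
A function of $x$ is \textit{explicit} if it is computed by a Boolean circuit of size $\exp(\tO(d))$
that is built from $D$ and the coins in time $\mathrm{poly}(N)\exp(\tO(d))$.
The construction has no access to $S$.
A \textit{$d$-dictionary} is a list of $\exp(\tO(d))$ explicit Boolean functions.
A union of $\exp(\tO(d))$ such dictionaries is again a $d$-dictionary.
So is the list of all products of one function from each of $\tO(1)$ of them.

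Our goal is a dictionary whose linear span contains, for every $S$, a function $g_S$ with
$\E|g_S-f_S|=O(\varepsilon)$.
An agnostic learner then follows by $L_1$ regression.

\subsection{Polynomials and Frequent Variables}

\begin{lemma}\label{lem:poly}
Let $0<\delta\leq1/3$.
\begin{enumerate}
\item[(a)] \citep{BCWZ99,She20}
For every integer $m\geq1$ there is a polynomial $P_{m,\delta}$ of degree
$u\leq\min\{m,O(\sqrt{m\ln(1/\delta)})\}$ with $P_{m,\delta}(0)=1$ and $|P_{m,\delta}(z)|\leq\delta$ for $z\in[m]$.
\item[(b)] For every $B\geq 1$ there are coefficients with $\sum_I|c_I|\leq(4B+1)^u$ such that
$$
P_{m,\delta}\Big(\sum_{b=1}^B(1-v_b)\Big)=\sum_{|I|\leq u}c_I\prod_{b\in I}v_b
\qquad\text{for all } v\in\{0,1\}^B.
$$
\item[(c)] For every $\theta\in(0,1]$ there is a polynomial $\Psi_{\theta,\delta}:[0,1]\to[0,1]$
of degree $O(\theta^{-1/2}\ln(1/\delta))$ that is at least $1-\delta$ for $z\leq\theta$
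and at most $\delta$ for $z\geq12\theta$.
\end{enumerate}
\end{lemma}

For an event $F$, a set $Y=Y(x)$, a number $r\geq1$ and $A\subseteq[n]$, define
\begin{equation}\label{eq:container}
F_A=\{x\in F:Y\cap A=\emptyset\},\qquad H_A=\{i:\Prob(i\in Y\mid F_A)\leq1/r\},
\end{equation}
with $H_A=\emptyset$ if $F_A$ has probability zero.

\begin{lemma}\label{lem:greedy}
For every $S$ and $\eta\in(0,1)$ there is $A\subseteq S$ with $|A|\leq1+r\ln(1/\eta)$
such that $\Prob(F_A\mid F)<\eta$ or $S\subseteq H_A$.
\end{lemma}

\section{Sieve}

In this section every instance has at most $k$ elements, $X=x$, and $d=k^{3/7}$.

If the coordinates were independent,
we could truncate the inclusion--exclusion formula for $f_S$ after about $p(S)$ levels.
In general there are two difficulties.
\begin{itemize}
\item[\textbf{C}~1] Correlations can make the omitted terms large.
\item[\textbf{C}~2] The mean $p(S)$ can be large even though $x$ often misses $S$.
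\end{itemize}
For \textbf{C}~1, we remove from each term the variables that have become unusually likely,
and check them by a separate polynomial.
For \textbf{C}~2, we condition on random coordinates to bring $p(S)$ down to about $k/d$,
and then apply the formula only to a few random buckets of variables at a time.

Let $m=\lceil k/(\varepsilon d)\rceil$, let $u$ be the degree of $P_{m,\varepsilon}$, and set
\begin{equation}\label{eq:sievepar}
\rho=6+\log_2\frac m\varepsilon,\qquad
J=\left\lceil22u\rho+\log_2\frac{(4m+1)^u}{\varepsilon}\right\rceil,\qquad t=\frac{Jk}{d}.
\end{equation}
Then $m=\tO(d^{4/3})$, and both $u$ and $J$ are $\tO(d^{2/3})$.

We attach a tree to every cell $C$. Let $p$ be the marginals in $C$.
A node $(E,\tau,W,W^+)$ consists of an event $E\subseteq C$ and three sets of variables.
The root is $(C,\emptyset,\emptyset,\emptyset)$.
A node is a leaf if $E$ has probability zero, or $p(W^+)\geq t$, or $|\tau|=J$.
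At any other node let
$$
V=\{i\notin W:i>\max\tau\},\qquad O=\{i\in V:\Prob(i\in x\mid E)>4p_i\},
$$
where $\max\emptyset=0$. There are two cases.
\begin{itemize}
\item If $p(O)\geq k/d$, the node is \textit{split}.
With $E'=\{x\in E:|x\cap O|\geq2p(O)\}$,
its first child is $(E',\tau,W\cup O,W^+\cup O)$ and its second child is $(E\setminus E',\tau,W,W^+)$.
\item If $p(O)<k/d$, the node is \textit{expanded}.
It has a child $(\{x\in E:i\in x\},\tau\cup\{i\},W\cup O,W^+)$ for each $i\in V\setminus O$.
\end{itemize}
Let $\cV(C)$ consist of the sets $W^+$ of all nodes and the sets $W\cup O$ of the expanded nodes.
We will show that $|\cV(C)|$ and the number of nodes are at most a fixed bound $\Gamma=n^{O(J)}$.
An instance $x\in C$ \textit{violates} $V\in\cV(C)$ if $|x\cap V|\geq2\max\{p(V),t\}$.
It is \textit{regular} if it violates no set in $\cV(C)$.

Given a partition of $[n]$ into buckets $Q_1,\ldots,Q_m$, we call $x\in C$ \textit{balanced} if
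$$
|x\cap V\cap Q_a|\leq\rho':=\left\lceil 24t/m+\log_2(m\Gamma/\varepsilon)\right\rceil
$$
for all $a\in[m]$ and all $V\in\cV(C)$ with $|x\cap V|\leq4t$.
Finally, let $P^\ast=P_{u\rho',\delta^\ast}$, where $\delta^\ast=\varepsilon\Gamma^{-1}(4m+1)^{-u}$.
Algorithm~\ref{alg:sieve} lists the steps.

\begin{algorithm}[t]
\caption{Sieve}\label{alg:sieve}
\begin{algorithmic}[1]
\Require $D$, $k$, $\varepsilon$
\State Put each variable in $R$ independently with probability $d/k$
\State Discard the instances with $|x\cap R|>d/\varepsilon$, and partition the others by $x\cap R$
\While{the instances that are not regular in their cells have $D$-mass above $\varepsilon$}
\State Refine every cell $C$ by the first set of $\cV(C)$ that $x$ violates, if any
\EndWhile
\State Assign the variables independently and uniformly to buckets $Q_1,\ldots,Q_m$
\State Output all functions $\I[x\in E,\ x\text{ is regular and balanced}]\cdot\I[M\subseteq x]$,
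where $E$ is the event of a node in the tree of a final cell and $|M|\leq\deg P^\ast$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sieve}
Suppose that $|x|\leq k$ on the support of $D$, where $1\leq k\leq n$.
Sieve outputs a $k^{3/7}$-dictionary.
For every $S$, its span contains a function $g_S$ with $\E|g_S-f_S|\leq8\varepsilon$.
\end{theorem}

\section{PiPeS}

We now drop the sparsity assumption and let $d=n^{3/13}$, so that $n=d^{13/3}$.
Lemma~\ref{lem:greedy} reduces the expected size of an instance to $n/d=d^{10/3}$,
while Sieve can afford size $d^{7/3}$.
We close this gap in $\tO(1)$ rounds.
Let $\gamma=\varepsilon/10$ and $k_\ell=(1-\gamma/2)^\ell d^{10/3}$,
and let $T=\tO(1)$ be the first index with $k_T\leq d^{7/3}$. Set
$$
\delta=\frac\varepsilon T,\qquad r=\left\lceil\frac{20d^{2/3}}{\gamma}\right\rceil,\qquad
G=\left\lceil\frac{d^{2/3}}{\delta}\right\rceil,\qquad \eta=\frac\delta G .
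$$
Round $\ell$ starts with a partition into cells and a set $X=X_\ell(x)\subseteq x$.
Write $k=k_\ell$. The round has four steps, and the last three are run separately in each cell.

\paragraph{Pinning.}
Draw $s$ uniformly from $\{0,\ldots,\lceil dn/k\rceil-1\}$,
and let $R$ consist of $s$ independent uniform variables.
Refine the cells by $X\cap R$.
Instances with $|X\cap R|>d/\delta$ are \textit{abandoned}:
they form one extra cell, in which all sets are empty from now on.
In each new cell let $U=\{i:p_i\geq d^{-2}\}$, and call $j\in U$ \textit{influential} if
$$
\Delta_j:=\sum_i\varphi(p_{i|j},p_i)>\frac{20k\ln n}{d}.
$$

\paragraph{Peeling.}
Start with $X'=X\cap U$, and let $p'_i$ and $p'_{i|j}$ refer to the current $X'$.
If $k\leq d^3$, do nothing more.
Otherwise, for $q\in\{1,\frac12,\frac14,\ldots\}$ define
$$
V_{j,q}=\{i\in U:q\leq p_i<2q,\ p'_{i|j}\geq dq/2\},\qquad a_{j,q}=\sum_{i\in V_{j,q}}p'_{i|j}.
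$$
While some pair $(j,q)$ has $p'_j\geq d^{-2}/2$ and $a_{j,q}\geq2d^2$,
delete $X'\cap V_{j,q}$ from $X'$ for every instance with $|X'\cap V_{j,q}|\geq a_{j,q}/2$, and recompute $p'$.
The deleted set is a \textit{block} of that instance, and $V_{j,q}$ is its \textit{envelope}.

\paragraph{Trimming.}
Arrange the first $Gr$ blocks of each instance into $G$ groups of at most $r$ consecutive blocks.
Some groups may be empty.
For $g\in[G]$, let $Y_g$ be the union of the blocks in group $g$,
let $\sigma_g$ be the sequence of their envelopes, and let $V_g$ be the union of these envelopes.

For each $g$ and each value $\sigma$ of $\sigma_g$, build a binary tree whose root is $(\{\sigma_g=\sigma\},V_g)$.
At a node $(F,W)$ of positive probability, use \eqref{eq:container} with $Y=Y_g$, and search for a set $A$ with
\begin{equation}\label{eq:trim}
|A|\leq1+r\ln(1/\eta),\qquad \Prob(F_A\mid F)\geq\eta,\qquad |W\cap H_A|>|V_g|/r .
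\end{equation}
If there is one, the first child is $(F_A,W\setminus H_A)$ and the second is $(F\setminus F_A,W)$.
Otherwise the node is a leaf.
Let $W_g=W_g(x)$ be the set at the leaf reached by $x$.

\paragraph{Settling.}
Let $U^\ast$ consist of the variables $j\in U$ that are not influential and satisfy $p'_j\geq(1-\gamma)p_j$.
Define
\begin{equation}\label{eq:next}
X^\ast_\ell=X'\cap U^\ast,\qquad X_{\ell+1}=(X'\setminus U^\ast)\cup\bigcup_g(Y_g\setminus W_g).
\end{equation}
A \textit{level} is a number $c=(1+\varepsilon/2)2^a\leq2d^2$ with $a\in\{0,1,2,\ldots\}$.
For $j\in U^\ast$ and a level $c$, let
$$
\cN_c(j)=\{i\in U^\ast:p'_{i|j}\geq cp'_i\}.
$$

After the last round, a \textit{guess} is a list of $\tO(d)$ triples $(\ell,j,c)$. It determines the set
\begin{equation}\label{eq:Z}
Z=X_T\cup\bigcup_{\ell<T}(X_\ell\setminus U)\cup\bigcup_{(\ell,j,c)}\left(X^\ast_\ell\cap\cN_c(j)\right),
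\end{equation}
where $U$ and $\cN_c(j)$ belong to the cell of $x$ in round $\ell$.
We replace $Z$ by $\emptyset$ if $|Z|>k^\ast$, for a threshold $k^\ast=\tO(d^{7/3})$.
The proof of Theorem~\ref{thm:approx} fixes $k^\ast$ and the length of a guess.
We name the algorithm PiPeS (Pinning, Peeling and Sieving).
It is given as Algorithm~\ref{alg:pipes}.

\begin{algorithm}[t]
\caption{PiPeS}\label{alg:pipes}
\begin{algorithmic}[1]
\Require $N$ labeled examples, whose instances define $D$; $\varepsilon$
\For{every $A_0\subseteq[n]$ with $|A_0|\leq1+d\ln(1/\varepsilon)$}
\State Compute $H_{A_0}$ from \eqref{eq:container}, with $Y=x$, $F=\{0,1\}^n$ and threshold $1/d$
\State Start with one cell. Set $X_0=x\cap H_{A_0}$ if $x\cap A_0=\emptyset$, and $X_0=\emptyset$ otherwise
\For{$\ell=0,\ldots,T-1$}
\State Pin, peel, trim and settle
\State In each cell, build the dictionaries of Lemma~\ref{lem:search} for the groups and for the sets $X^\ast_\ell\cap\cN_c(j)$
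\EndFor
\For{every final cell $C$ and every guess}
\State Run Sieve on the distribution of $Z$ given $C$, and compose its output with $Z$
\State Record all products of $\I[x\in C,\ x\cap A_0=\emptyset]$, one such function, and one function from each of the $2T$ dictionaries built for the cells containing $C$
\EndFor
\EndFor
\State Fit $1-y$ by $L_1$ regression on the recorded functions, obtaining $g$
\State Output $\I[g(x)<\theta]$ for the $\theta$ with the smallest empirical error
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Lemma~\ref{lem:search} describes the lists that a bounded function can search.
The choice of a list may depend on $S$ arbitrarily, but it may depend on $x$ only through a short key.

\begin{lemma}[Searching]\label{lem:search}
Let $B,K,s\geq1$ be integers with $Bs^2=\tO(d^2)$ and $K=\tO(d^2)$.
For each $b\in[B]$, let $\kappa_b(x)$ be an explicit key with $\exp(\tO(s))$ values,
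and let $L_{b,\lambda}(x)\subseteq x$ be explicit for each of $\exp(\tO(s))$ labels $\lambda$.
There is a $d$-dictionary with the following property.
Take any $S$ and any maps $\lambda_b$ from keys to labels, and put $L_b=L_{b,\lambda_b(\kappa_b(x))}(x)$.
Then the span contains a function $h$ such that $|h|\leq1+\delta$ for all $x$, and
$$
\Big|h-f_S\Big(\bigcup_bL_b\Big)\Big|\leq\delta\qquad\text{whenever }\sum_b|L_b|\leq K.
$$
\end{lemma}

Lemma~\ref{lem:round} collects the properties of a round. None of them involves $S$.

\begin{lemma}[One Round]\label{lem:round}
Suppose that $\E|X_\ell|\leq k_\ell$.
\begin{enumerate}
\item[(a)] The round multiplies the number of cells by at most $\exp(\tO(d))$, and all its sets are explicit.
Within a cell, group $g$ has $\exp(\tO(r))$ possible leaves in total.
\item[(b)] With probability at least $1-2\delta$, the instance is not abandoned in this round and
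$$
X_\ell=(X_\ell\setminus U)\cup X^\ast_\ell\cup X_{\ell+1}\cup\bigcup_g(Y_g\cap W_g).
$$
\item[(c)] $\E\sum_g|V_g|\leq8n/d$ and $\E|X_{\ell+1}|\leq k_{\ell+1}$.
\item[(d)] In every cell, $c\,p'(\cN_c(j))=\tO(d^{7/3})$ for all $j\in U^\ast$ and all levels $c$.
If $c\geq d$, then $c\,p'(\cN_c(j))=\tO(d^2)$.
\end{enumerate}
\end{lemma}

The next two lemmas locate elements of $S$ in the groups and in $X^\ast_\ell$, respectively.

\begin{lemma}[Groups]\label{lem:groups}
Suppose that $\E|X_\ell|\leq k_\ell$.
For every $S$ there are lists $L_1,\ldots,L_G$ which, in each cell,
have the form in Lemma~\ref{lem:search} with $B=G$ and $s=r$, and which satisfy
$$
\E\sum_g|L_g|=\tO(d^2),\qquad
\Prob\Big(S\text{ meets }\bigcup_g(Y_g\cap W_g)\text{ but misses }\bigcup_gL_g\Big)\leq\delta .
$$
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Let $C$ be a cell of round $\ell$ with $\Prob(x\cap S=\emptyset\mid C)\geq\varepsilon$.
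Then $S\cap U^\ast$ is covered by sets $\cN_{c_b}(j_b)$ whose levels satisfy $\sum_b1/c_b=\tO(1)$.
\end{lemma}

\begin{theorem}[Approximation]\label{thm:approx}
The functions recorded by PiPeS form an $n^{3/13}$-dictionary.
For every $S$, its span contains a function $g_S$ with $\E|g_S-f_S|=O(\varepsilon)$.
\end{theorem}

\begin{theorem}[Running Time]\label{thm:learn}
For every distribution on $\{0,1\}^n\times\{0,1\}$,
a hypothesis with error at most $\OPT+\varepsilon$ can be found with probability at least $2/3$,
using $\exp(\tO(n^{3/13}))$ examples and time.
For monotone disjunctions and instances with at most $k$ elements, $\exp(\tO(k^{3/7}))$ suffices.
\end{theorem}

\subsection{Comparison with Previous Results}

For $\varepsilon\geq n^{-o(1)}$, Theorem~\ref{thm:learn} gives time $\exp(n^{3/13+o(1)})$,
while \citet{DKR25} need time $\exp(n^{1/3+o(1)})$.
Their exponent depends only logarithmically on $1/\varepsilon$, and ours depends polynomially.
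Their bound therefore remains better for very small $\varepsilon$.
For the same reason, we obtain no faster algorithm for polynomial-size DNF formulas.

Now let $S$ be drawn from any distribution, independently of $x$.
By averaging, some outcome of the coins in Theorem~\ref{thm:approx} gives a matrix $(g_S(x))$
of rank $\exp(\tO(n^{3/13}))$ with $L_1$ error $O(\varepsilon)$.
The statement extends to any distribution of $x$.
Indeed, for the rank bound the proofs need only that each point of the support has mass $2^{-O(n)}$,
and setting $g_S(x)=0$ at points of mass below $\varepsilon2^{-n}$ costs at most $\varepsilon$.
In comparison, a protocol with $q$ qubits gives rank $2^{O(q)}$,
and $q=\Omega(n^{1/4})$ is necessary for some product distribution \citep{BGK15}.
The two results are consistent because the functions produced by Sieve need not be bounded.

\subsection{A Refined Result}

When $\OPT$ is small, the additive error can be reduced at polynomial cost.

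\begin{corollary}\label{cor:mult}
For every $\beta\in(0,1)$, error $(1+\varepsilon)\OPT+\beta$ can be reached in time
$\exp(\tO(n^{3/13}))\cdot\mathrm{poly}(1/\beta)$, with probability at least $2/3$.
\end{corollary}

\citet{DKR25} reach error $\alpha\OPT+\beta$ in time $\exp(n^{1/3}\alpha^{-2/3}\ln^{O(1)}n)\cdot\mathrm{poly}(1/\beta)$.
With constant $\varepsilon$, Corollary~\ref{cor:mult} is faster for all $\alpha\leq n^{2/13-\Omega(1)}$,
and its ratio is only $1+\varepsilon$.

\section{Conclusion}

We have shown that disjunctions can be learned agnostically to constant excess error in time
$\exp(n^{3/13}\ln^{O(1)}n)$ under every distribution.
The step below $1/4$ relies on an inclusion--exclusion formula whose terms are adapted to the correlations in the data.

We do not claim that $3/13$ is optimal.
Determining the right exponent, and making its dependence on $1/\varepsilon$ logarithmic, remain open.

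\begin{thebibliography}{99}

\bibitem[Ambainis(2010)]{Amb10}
Ambainis, A. 2010. Quantum search with variable times. \emph{Theory of Computing Systems}, 47(3).

\bibitem[Awasthi et~al.(2010)]{ABS10}
Awasthi, P.; Blum, A.; and Sheffet, O. 2010. Improved guarantees for agnostic learning of disjunctions. In \emph{COLT}.

\bibitem[Babai et~al.(1986)]{BFS86}
Babai, L.; Frankl, P.; and Simon, J. 1986. Complexity classes in communication complexity theory. In \emph{FOCS}.

\bibitem[Bottesch et~al.(2015)]{BGK15}
Bottesch, R.; Gavinsky, D.; and Klauck, H. 2015. Correlation in hard distributions in communication complexity. In \emph{APPROX/RANDOM}.

\bibitem[Buhrman et~al.(1999)]{BCWZ99}
Buhrman, H.; Cleve, R.; de Wolf, R.; and Zalka, C. 1999. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}.

\bibitem[Chen et~al.(2025)]{CPS25}
Chen, X.; Patel, S.; and Servedio, R.~A. 2025. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv preprint.

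\bibitem[Chlamt\'a\v{c} et~al.(2023)]{CMV23}
Chlamt\'a\v{c}, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

\bibitem[Diakonikolas et~al.(2025)]{DKR25}
Diakonikolas, I.; Kane, D.~M.; and Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

\bibitem[Feldman(2010)]{Fel10}
Feldman, V. 2010. Distribution-specific agnostic boosting. In \emph{Innovations in Computer Science}.

\bibitem[Feldman and Kothari(2015)]{FK15}
Feldman, V.; and Kothari, P. 2015. Agnostic learning of disjunctions on symmetric distributions. \emph{Journal of Machine Learning Research}, 16.

\bibitem[Gollakota et~al.(2020)]{GKK20}
Gollakota, A.; Karmalkar, S.; and Klivans, A. 2020. The polynomial method is universal for distribution-free correlational SQ learning. arXiv preprint.

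\bibitem[Kalai et~al.(2008)]{KKMS08}
Kalai, A.~T.; Klivans, A.~R.; Mansour, Y.; and Servedio, R.~A. 2008. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6).

\bibitem[Kearns et~al.(1994)]{KSS94}
Kearns, M.~J.; Schapire, R.~E.; and Sellie, L.~M. 1994. Toward efficient agnostic learning. \emph{Machine Learning}, 17.

\bibitem[Klivans and Sherstov(2010)]{KS10}
Klivans, A.~R.; and Sherstov, A.~A. 2010. Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 19(4).

\bibitem[Linial and Nisan(1990)]{LN90}
Linial, N.; and Nisan, N. 1990. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4).

\bibitem[Montanari(2008)]{Mon08}
Montanari, A. 2008. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4).

\bibitem[Raghavendra and Tan(2012)]{RT12}
Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.

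\bibitem[Sherstov(2020)]{She20}
Sherstov, A.~A. 2020. Algorithmic polynomials. \emph{SIAM Journal on Computing}, 49(6).

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
Part (a) is the cited result.

For (b), write $P_{m,\delta}(z)=\sum_{j\leq u}a_j\binom zj$.
The coefficient $a_j$ is the $j$-th finite difference at $0$.
Since $|P_{m,\delta}|\leq1$ on $\{0,\ldots,u\}$, we have $|a_j|\leq2^j$.
For $z=\sum_b(1-v_b)$ we have $\binom zj=\sum_{|I|=j}\prod_{b\in I}(1-v_b)$.
Expanding the products gives
$$
\sum_I|c_I|\leq\sum_{j\leq u}4^j\binom Bj\leq(4B+1)^u .
$$

For (c), let $a=\lfloor\theta^{-1/2}\rfloor$, so that $\theta\leq a^{-2}\leq4\theta$.
For $z=\sin^2\omega$ define
$$
\psi(z)=\left(\frac{\sin a\omega}{a\sin\omega}\right)^2=\frac1{a^2}\sum_{i,j\in[a]}\cos(2(i-j)\omega).
$$
This is a polynomial in $z$ of degree $a-1$, and $0\leq\psi(z)\leq\min\{1,1/(a^2z)\}$.
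The inequality $1-\cos(2b\omega)\leq2b^2z$ for integers $b$ gives $\psi(z)\geq1-a^2z/3$.
Thus $\psi\geq2/3$ for $z\leq\theta$, and $\psi\leq1/3$ for $z\geq12\theta$.
Let $\Psi_{\theta,\delta}(z)$ be the probability that a majority of $O(\ln(1/\delta))$ independent coins
of bias $\psi(z)$ show heads. Hoeffding's inequality gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:greedy}}

\begin{proof}
Start with $A=\emptyset$.
While $\Prob(F_A\mid F)\geq\eta$ and $S\not\subseteq H_A$, add an element of $S\setminus H_A$ to $A$.
Each addition multiplies $\Prob(F_A\mid F)$ by at most $1-1/r$.
This probability was at least $\eta$ before the last addition, so $|A|-1\leq r\ln(1/\eta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sieve}}

\begin{proof}
\textit{Size of a tree.}
At a split node, the conditional mean of $|x\cap O|$ exceeds $4p(O)$, and $p(O)\geq k/d\geq1$.
Since $|x\cap O|\leq n$, we get $\Prob(E'\mid E)\geq2/n$.
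A nonnull event has probability at least $2^{-n}$, so a path enters at most $n^2$ second children.
It enters at most $J$ first children, because each increases $p(W^+)$ by at least $k/d=t/J$.
It passes through at most $J$ expanded nodes, each with at most $n$ children.
A path is determined by its length and by the positions and choices of these at most $2J$ steps.
Hence we may take $\Gamma=n^{O(J)}$.

\textit{Size of the dictionary.}
Initially there are $n^{O(d/\varepsilon)}$ cells.
Suppose that a refinement creates from $C$ a cell $C'$ whose instances violate $V$.
Then $p^{C'}(V)\geq2\max\{p^C(V),t\}$. The log-sum inequality and \eqref{eq:phi} give
$$
\sum_i\varphi\left(p^{C'}_i,p^C_i\right)\geq\varphi\left(p^{C'}(V),p^C(V)\right)\geq t/4 .
$$
By \eqref{eq:drop}, for every fixed $R$, each refinement lowers $\Phi$ by at least $\varepsilon t/4$.
By \eqref{eq:range}, there are $O(d\ln n/(\varepsilon J))$ refinements.
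Each multiplies the number of cells by at most $\Gamma+1$, so the final number is $\exp(\tO(d))$.
Since $t/m\leq J$, the three quantities $u$, $\rho'$ and $\ln(1/\delta^\ast)$ are all $\tO(d^{2/3})$.
Lemma~\ref{lem:poly}(a) gives $\deg P^\ast=\tO(d)$.
All events are defined by counting the elements of $x$ in known sets.
The output is therefore a $d$-dictionary.

\textit{Instances on which we output zero.}
Fix $S$. On a cell where $x\cap R$ meets $S$, the choice $g_S=0$ is exact.
Among the remaining instances, we also set $g_S=0$ in the following five cases.
Each has probability at most $\varepsilon$.
\begin{enumerate}
\item The instance was discarded. Here we use $\E|x\cap R|\leq d$.
\item The instance is not regular. Here we use the stopping rule.
\item Its cell has $p(S)>m$. Here we use Markov's inequality and
$$
\E\left[p^{C(x)}(S)\,\I[x\cap R\cap S=\emptyset]\right]
\leq\E\left[|x\cap S|\left(1-\tfrac dk\right)^{|x\cap S|}\right]\leq\frac kd,
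$$
where the left side omits the discarded instances.
\item Its cell has $p(S)\leq m$, but $p(S\cap Q_a)>\rho$ for some $a$.
\item The instance is not balanced.
\end{enumerate}
For the last two cases, recall that a sum of independent $[0,1]$-valued variables with mean $\mu$
exceeds $z\geq6\mu$ with probability at most $2^{-z}$.
The buckets are independent of the cells, and the relevant means are at most $1$ and $4t/m$.
Union bounds over $m$ and $m\Gamma$ events give the claim.
Cases 1, 3 and 4 concern whole cells, and cases 2 and 5 are built into the dictionary.
So these zero values are compatible with $g_S$ being in the span.

\textit{The outer polynomial.}
Fix a cell that has not been excluded.
For $I\subseteq[m]$ let $S_I=S\cap\bigcup_{a\in I}Q_a$.
Apply Lemma~\ref{lem:poly}(a,b) to $P_{m,\varepsilon}$ with $v_a=f_{S\cap Q_a}(x)$. This gives
\begin{equation}\label{eq:outer}
\Big|f_S-\sum_{|I|\leq u}c_If_{S_I}\Big|\leq\varepsilon,\qquad \sum_I|c_I|\leq(4m+1)^u,\qquad p(S_I)\leq u\rho .
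\end{equation}

\textit{The inclusion--exclusion formula.}
Fix $I$. To a node $v=(E,\tau,W,W^+)$ assign the function
$$
\Lambda_v(x)=\I[x\in E]\,\I[\tau\subseteq S_I]\,f_{S_I\cap(W\cup V)}(x),
\qquad V=\{i\notin W:i>\max\tau\}.
$$
At the root it equals $f_{S_I}$ on the cell.
A split does not change $W\cup V$, so $\Lambda_v$ is the sum of the functions of its two children.
At an expanded node, let $V'=V\setminus O$.
Classifying by the largest element of $x\cap S_I\cap V'$ gives
$$
f_{S_I\cap V'}(x)=1-\sum_{i\in V'}\I[i\in x\cap S_I]\,f_{S_I\cap\{j\in V':j>i\}}(x).
$$
Multiplying by $\I[x\in E]\,\I[\tau\subseteq S_I]\,f_{S_I\cap(W\cup O)}(x)$ yields
$$
\Lambda_v=\I[x\in E]\,\I[\tau\subseteq S_I]\,f_{S_I\cap(W\cup O)}-\sum_{v'\text{ child of }v}\Lambda_{v'} .
$$
Unfolding the tree gives the exact identity
\begin{equation}\label{eq:ie}
f_{S_I}=\sum_{v\text{ expanded}}(-1)^{|\tau|}\,\I[x\in E]\,\I[\tau\subseteq S_I]\,f_{S_I\cap(W\cup O)}
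+\sum_{v\text{ leaf}}(-1)^{|\tau|}\Lambda_v .
\end{equation}

\textit{The leaves.}
At every node, $W^+$ is a disjoint union of sets $O$ added on entering first children.
Hence $|x\cap W^+|\geq2p(W^+)$ for $x\in E$.
A leaf with $p(W^+)\geq t$ therefore contains no regular instance.
It remains to bound the leaves with $|\tau|=J$.

Let $\pi(\tau)$ be the sum of $\Prob(E\mid C)$ over the nodes with set $\tau$ whose parent is expanded,
and let $\pi(\emptyset)=1$.
Splits only partition events, so the expanded nodes with set $\tau$ have total probability at most $\pi(\tau)$.
An expanded node has a child for $i$ only if $i\notin O$, that is, only if $\Prob(i\in x\mid E)\leq4p_i$.
Thus $\pi(\tau\cup\{i\})\leq4p_i\pi(\tau)$ for $i>\max\tau$, and $\pi(\tau)\leq\prod_{i\in\tau}4p_i$.
By \eqref{eq:sievepar},
\begin{equation}\label{eq:deep}
\E\Big[\sum_{v:|\tau|=J}\Lambda_v\,\Big|\,C\Big]\leq\frac{(4p(S_I))^J}{J!}
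\leq\left(\frac{4eu\rho}{J}\right)^J\leq2^{-J}\leq\frac{\varepsilon}{(4m+1)^u}.
\end{equation}

\textit{The expanded nodes.}
At an expanded node, $p(W^+)<t$,
and $(W\cup O)\setminus W^+$ is a union of at most $J$ sets of mass below $k/d$.
So $p(W\cup O)\leq2t$, and a regular instance has $|x\cap(W\cup O)|\leq4t$.
If it is also balanced, then $|x\cap S_I\cap(W\cup O)|\leq u\rho'$.
On such an instance, $P^\ast(|x\cap S_I\cap(W\cup O)|)$ is within $\delta^\ast$ of $f_{S_I\cap(W\cup O)}(x)$.

Make this replacement in \eqref{eq:ie}, delete the sum over leaves, substitute into \eqref{eq:outer},
and multiply by $\I[x\text{ is regular and balanced}]$.
This defines $g_S$ on the cell, and $g_S$ lies in the span of the dictionary.
The outer polynomial contributes error at most $\varepsilon$.
The leaves contribute at most $\varepsilon$ by \eqref{eq:deep}.
The replacements contribute at most $(4m+1)^u\Gamma\delta^\ast=\varepsilon$.
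Together with the five cases, the total is at most $8\varepsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Let $\delta_0=\delta/(8+8\log_2n)$.
Fix a power of two $w$ with $1\leq w\leq\min\{n,K\}$, and call $b$ \textit{active} if $w\leq|L_b|<2w$.
Let $z$ be the number of active indices, and let $K_w=\min\{B,\lfloor K/w\rfloor\}$.
If $\sum_b|L_b|\leq K$, then $z\leq K_w$.
Put $v_b=0$ if $b$ is active and $L_b$ meets $S$, and $v_b=1$ otherwise.
By Lemma~\ref{lem:poly}(b),
$$
\Pi:=P_{12K_w,\delta_0}\Big(\sum_b(1-v_b)\Big)=\sum_{|I|\leq u}c_If_S(L_I),\qquad u=\tO(\sqrt{K_w}),
$$
where $L_I$ is the union of the active lists indexed by $I$.
Always $|L_I|\leq2wu$.
Let $\delta_1=\delta_0(4B+1)^{-u}$, and define
$$
\tilde\Pi=\sum_{|I|\leq u}c_IP_{2wu,\delta_1}(|S\cap L_I|),\qquad h_w=\Psi_{K_w/B,\delta_1}(z/B)\,\tilde\Pi .
$$
Then $|\tilde\Pi-\Pi|\leq\delta_0$ for all $x$.
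If $z\leq12K_w$, then $|\Pi|\leq1$, so $|h_w|\leq1+\delta_0$.
If $z>12K_w$, then $|h_w|\leq\delta_1((4B+1)^u+\delta_0)\leq1$.
If $z\leq K_w$, then $|h_w-\prod_bv_b|\leq3\delta_0$.
There are at most $1+\log_2n$ values of $w$, so $h=\prod_wh_w$ has the stated bounds.

It remains to place $h_w$ in a dictionary that depends on neither $S$ nor the maps $\lambda_b$.
The degree of $P_{2wu,\delta_1}$ is $\tO(u\sqrt w)=\tO(\sqrt K)=\tO(d)$.
Once the keys indexed by $I$ are fixed, so are their labels.
Hence $\tilde\Pi$ is a linear combination of the functions
$$
\I[\kappa_b(x)=\alpha_b\text{ for all }b\in I]\cdot\I[M\subseteq L_{I,\lambda}(x)].
$$
Here $|I|\leq u$, $|M|=\tO(d)$, $\alpha$ and $\lambda$ range over tuples of keys and labels,
and $L_{I,\lambda}$ is $L_I$ computed with the labels $\lambda$.
Their number is $\exp(\tO(su+d))=\exp(\tO(d))$, because $u=\tO(\sqrt B)$.

The factor $\Psi$ has degree $\tO(u\sqrt{B/K_w})=\tO(\sqrt B)$ in the activity bits.
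Each bit is a linear combination of the $\exp(\tO(s))$ functions
$\I[\kappa_b(x)=\alpha]\,\I[w\leq|L_{b,\lambda}(x)|<2w]$.
This factor therefore needs $\exp(\tO(s\sqrt B))=\exp(\tO(d))$ functions.
Taking products over the $O(\ln n)$ factors of $h$ gives the dictionary.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}

\begin{proof}
\textit{Part (a).}
Pinning divides each cell into at most $n^{O(d/\delta)}$ cells.

Consider a peeling step.
Given $j\in X'$, the variable $|X'\cap V_{j,q}|$ has mean $a_{j,q}$ and is at most $n$.
So a block is deleted with conditional probability at least $p'_ja_{j,q}/(2n)\geq1/(2n)$ in the cell.
The mean of $|X'|$ starts at no more than $n$, so there are at most $2n^2$ steps.
Thus $\sigma_g$ has $n^{O(r)}$ possible values.

A path in a trimming tree enters at most $r$ first children,
since each removes more than $|V_g|/r$ elements from $W$.
It enters at most $1+n/\eta$ second children, since each multiplies the probability by at most $1-\eta$.
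So a tree has $n^{O(r)}$ nodes.
At each node we try $\exp(\tO(r))$ sets $A$.
All of these objects can be built, and evaluated on an instance, within the required bounds.

\textit{Part (b).}
We have $\E|X\cap R|\leq d$, so an instance is abandoned with probability at most $\delta$.
The blocks of an instance are disjoint and have at least $d^2$ elements each.
Their expected number is at most $k/d^2\leq d^{4/3}$, and it exceeds $Gr$ with probability at most $\delta$.
Outside these two events, $X\cap U=X'\cup\bigcup_gY_g$, and the identity follows from \eqref{eq:next}.

\textit{Part (c).}
If $Y$ is a block with envelope $V_{j,q}$, then $|Y|\geq a_{j,q}/2\geq dq|V_{j,q}|/4$.
Since $p_i<2q$ on $Y$, this gives $|V_{j,q}|\leq\sum_{i\in Y}8/(dp_i)$. Therefore
$$
\E\sum_g|V_g|\leq\E\sum_{i\in X\cap U}\frac{8}{dp_i}\leq\frac{8n}{d}.
$$

On entering a first child $(F_A,W\setminus H_A)$,
the set $Y_g\cap W$ loses on average at most $|W\cap H_A|/r$ elements, by the definition of $H_A$.
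The sets $W\cap H_A$ removed along a path are disjoint subsets of $V_g$.
Summing over the nodes gives
\begin{equation}\label{eq:lost}
\E\sum_g|Y_g\setminus W_g|\leq\frac{8n}{dr}\leq0.4\gamma d^{8/3}.
\end{equation}
Blocks exist only when $k>d^3$, so the left side of \eqref{eq:lost} is always at most $0.4\gamma k$.

Next we bound the mass of the influential variables.
Let $\Phi_s$ be the expected potential after $s$ pinned coordinates, before any instance is abandoned.
One more uniform coordinate $j$ divides each cell according to whether $j\in X$.
Keeping only the part $j\in X$ in \eqref{eq:drop} gives
$$
\Phi_s-\Phi_{s+1}\geq\frac1n\,\E\Big[\sum_jp_j\Delta_j\,\Big|\,s\Big].
$$
Averaging over the $\lceil dn/k\rceil$ values of $s$ and using \eqref{eq:range}, we obtain
$\E\sum_jp_j\Delta_j\leq2k^2\ln n/d$.
So the influential variables have expected total mass at most $k/10$.
Every other $j\in U\setminus U^\ast$ has $p'_j<(1-\gamma)p_j$. Hence
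$$
\E|X_{\ell+1}|\leq(1-\gamma)k+0.1\gamma k+0.4\gamma k=k_{\ell+1}.
$$

\textit{Part (d).}
By definition, $c\,p'(\cN_c(j))\leq\sum_{i\in\cN_c(j)}p'_{i|j}$.
Since $X'\subseteq X$ and $j\in U^\ast$, we have $p_{i|j}\geq(1-\gamma)p'_{i|j}$.
For $i\in\cN_c(j)$ this gives
$$
p_{i|j}\geq(1-\gamma)^2(1+5\gamma)p_i\geq(1+\gamma)p_i .
$$
The variable $j$ is not influential, so \eqref{eq:phi} implies
$$
\sum_{i\in\cN_c(j)}p'_{i|j}\leq\frac{16\Delta_j}{\gamma^2}=\tO(k/d).
$$
This is $\tO(d^{7/3})$ in every round, and $\tO(d^2)$ if $k\leq d^3$.

Finally, let $k>d^3$ and $c\geq d$.
If $i\in\cN_c(j)$ and $q\leq p_i<2q$, then $p'_{i|j}\geq dp'_i\geq dq/2$, so $i\in V_{j,q}$.
Also $p'_j\geq d^{-2}/2$.
Peeling has stopped, so $a_{j,q}<2d^2$ for each of the $O(\ln n)$ relevant values of $q$.
The sum is therefore $\tO(d^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:groups}}

\begin{proof}
The key of group $g$ is the leaf $(F,W)$ reached by $x$.
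A label is a pair $(A,\xi)$ with $|A|\leq1+r\ln(1/\eta)$ and $\xi\in\{0,1\}$.
If $Y_g$ meets $A$, the list consists of the least element of $Y_g\cap A$.
Otherwise it is $Y_g\cap W\cap H_A$ when $\xi=1$, and it is empty when $\xi=0$.
By Lemma~\ref{lem:round}(a), this has the form required in Lemma~\ref{lem:search}, and $Gr^2=\tO(d^2)$.

Given $S$ and a leaf, choose $A\subseteq S$ by Lemma~\ref{lem:greedy}.
Outside $F_A$, the list is a single element of $S$.
If $\Prob(F_A\mid F)<\eta$, take $\xi=0$.
The list can then miss an intersection only on $F_A$.
Summed over all groups, this has probability at most $G\eta=\delta$.

Otherwise take $\xi=1$.
Now $S\subseteq H_A$, so on $F_A$ the list contains $Y_g\cap W\cap S$.
Since the node is a leaf, the last condition in \eqref{eq:trim} fails, and $|W\cap H_A|\leq|V_g|/r$.
The expected length of the list given $F_A$ is thus at most $|V_g|/r^2$.
By Lemma~\ref{lem:round}(c),
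$$
\E\sum_g|L_g|\leq G+\frac{8n}{dr^2}=\tO(d^2).\qedhere
$$
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Let $S'\neq\emptyset$ be the part of $S\cap U^\ast$ that is not yet covered, and let $\mu=p'(S')$.
In the cell, $\zeta=|X'\cap S'|$ has mean $\mu$ and vanishes with probability at least $\varepsilon$.
By the Cauchy--Schwarz inequality,
$$
\sum_{j\in S'}p'_j\sum_{i\in S'}p'_{i|j}=\E[\zeta^2\mid C]\geq\frac{\mu^2}{1-\varepsilon}.
$$
Hence some $j\in S'$ has $\sum_{i\in S'}p'_{i|j}\geq(1+\varepsilon)\mu$.
The terms with $p'_{i|j}<(1+\varepsilon/2)p'_i$ add up to at most $(1+\varepsilon/2)\mu$.
Every other term has $c\leq p'_{i|j}/p'_i<2c$ for some level $c$, because $p'_i\geq d^{-2}/2$.
Let $\nu=O(\ln n)$ be the number of levels.
One level $c$ contributes at least $\varepsilon\mu/(2\nu)$, so
$$
p'(S'\cap\cN_c(j))\geq\frac{\varepsilon\mu}{4\nu c}.
$$
Add $\cN_c(j)$ to the cover and repeat.
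Each step multiplies $\mu$ by at most $\exp(-\varepsilon/(4\nu c))$.
Initially $\mu\leq n$, and before the last step $\mu\geq d^{-2}/2$.
Therefore $\sum_b1/c_b\leq1+4\nu\varepsilon^{-1}\ln(2nd^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
There are $\exp(\tO(d))$ choices of $A_0$, of a final cell and of a guess.
Since $(k^\ast)^{3/7}=\tO(d)$, each choice contributes a product of $2T+1=\tO(1)$ dictionaries.
So the recorded functions form a $d$-dictionary.

Fix $S$, and choose $A_0\subseteq S$ by Lemma~\ref{lem:greedy}, with $d$ and $\varepsilon$ in place of $r$ and $\eta$.
If $\Prob(x\cap A_0=\emptyset)<\varepsilon$, take $g_S=0$.
Otherwise $S\subseteq H_{A_0}$, and
$$
f_S(x)=\I[x\cap A_0=\emptyset]\,f_S(X_0),\qquad \E|X_0|\leq n/d=k_0 .
$$
By Lemma~\ref{lem:round}(c) and induction, $\E|X_\ell|\leq k_\ell$ for all $\ell\leq T$.

Call a cell of any round \textit{saturated} if $\Prob(x\cap S=\emptyset\mid C)<\varepsilon$.
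We set $g_S=0$ on all saturated cells and on the abandoned instances.
The cells, apart from the one for abandoned instances, are nested.
So the union of the saturated ones is a disjoint union of saturated cells,
and the error there is at most $\varepsilon$.

In every other cell of round $\ell$, take the cover from Lemma~\ref{lem:cover}, and divide it into two parts.
\begin{itemize}
\item There are $\tO(d^2)$ sets with $c\geq d$, since $c\leq2d^2$.
By Lemma~\ref{lem:round}(d), the lists $X^\ast_\ell\cap\cN_c(j)$ have expected total length $\tO(d^2)$.
They have the form in Lemma~\ref{lem:search} with $s=1$, constant keys and labels $(j,c)$,
after padding with empty lists.
\item There are $\tO(d)$ sets with $c<d$.
By Lemma~\ref{lem:round}(d), the sets $X^\ast_\ell\cap\cN_c(j)$ have expected total size $\tO(d^{7/3})$.
We put the triples $(\ell,j,c)$ in the guess for every final cell contained in this cell.
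\end{itemize}
Each final cell thus receives one guess, whose length has an $\tO(d)$ bound independent of $S$.
We also have $\E|X_\ell\setminus U|\leq n/d^2=d^{7/3}$ and $\E|X_T|\leq d^{7/3}$.
With these guesses, the set in \eqref{eq:Z} has expected size $\tO(d^{7/3})$, again with a bound independent of $S$.
Let $k^\ast$ be $1/\varepsilon$ times this bound, or $n$ if that is smaller.

Each round supplies two collections of lists: the one above and the one from Lemma~\ref{lem:groups}.
Apply Lemma~\ref{lem:search} to each of them in each cell,
with $K=\tO(d^2)$ at least $1/\delta$ times the bound on the expected total length.
This gives functions $h_1,\ldots,h_{2T}$.
Let $f_1,\ldots,f_{2T}$ be the indicators that the respective collections miss $S$.
In each final cell, Theorem~\ref{thm:sieve} gives an approximation $\tilde g$ of $f_S(Z)$.
The guess is determined before Sieve draws its coins, so $\E|\tilde g-f_S(Z)|\leq8\varepsilon$.
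On the instances not yet treated, define
$$
g_S=\I[x\cap A_0=\emptyset]\cdot\tilde g\cdot\prod_{i=1}^{2T}h_i .
$$
This function is in the span of the recorded functions.

Call $x$ \textit{exceptional} if $Z$ was truncated, or if in some round
the conclusion of Lemma~\ref{lem:round}(b) fails, the event in Lemma~\ref{lem:groups} occurs,
or a collection has total length above $K$.
This has probability at most $\varepsilon+5\delta T=6\varepsilon$.

Consider an instance that is neither exceptional nor in a saturated cell.
The set $Z$ and all lists are subsets of $X_0$.
Conversely, suppose that $X_0$ meets $S$.
By Lemma~\ref{lem:round}(b), $S$ meets $X_T$, or some $X_\ell\setminus U$, or some $X^\ast_\ell$, or some $Y_g\cap W_g$.
In each case it meets $Z$ or a list.
Hence $f_S(X_0)=f_S(Z)\prod_if_i$, and
$$
\Big|\prod_ih_i-\prod_if_i\Big|\leq(1+\delta)^{2T}-1\leq3\varepsilon .
$$
For every instance, $|\prod_ih_i|\leq(1+\delta)^{2T}\leq2$.
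Replacing $\tilde g$ by $f_S(Z)$ thus changes $g_S$ by at most $16\varepsilon$ in $L_1$.
After this replacement, the error is at most $3$ on exceptional instances,
and at most $3\varepsilon$ on the other instances outside the saturated cells.
Altogether,
$$
\E|g_S-f_S|\leq\varepsilon+16\varepsilon+18\varepsilon+3\varepsilon=38\varepsilon.\qedhere
$$
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
The total circuit size of the dictionary has a bound $\Sigma=\exp(\tO(d))$ that holds for every $N\leq2^n$.
The output is a linear threshold function of at most $\Sigma$ Boolean circuits of size at most $\Sigma$.
There are $2^{O(\Sigma^2)}$ threshold functions of $\Sigma$ bits.
So the output lies in a class of $2^{\mathrm{poly}(\Sigma)}$ hypotheses that does not depend on the sample.
Take $N=\mathrm{poly}(\Sigma)/\varepsilon^2$.
By Hoeffding's inequality and a union bound, with probability at least $9/10$
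the empirical and true errors differ by at most $\varepsilon$, for all these hypotheses and all disjunctions.
If this $N$ exceeds $2^n$, we instead search over all disjunctions, in time $\mathrm{poly}(N)$.

Let $1-f_S$ be an optimal disjunction.
By Theorem~\ref{thm:approx} and Markov's inequality, with probability at least $9/10$
the span contains a function at empirical $L_1$ distance $O(\varepsilon)$ from $f_S$.
The regression is a linear program,
and its solution $g$ then has empirical loss at most $\OPT+O(\varepsilon)$.
As in \citet{KKMS08}, for $\theta$ uniform in $[0,1]$ and $y\in\{0,1\}$,
$$
\Prob_\theta\left(\I[g(x)<\theta]\neq y\right)\leq|g(x)-(1-y)| .
$$
So the best threshold has empirical error, and hence true error, at most $\OPT+O(\varepsilon)$.
Rescaling $\varepsilon$ by a constant proves the first claim.
The second follows in the same way from Theorem~\ref{thm:sieve}.
\end{proof}

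\section{Proof of Corollary~\ref{cor:mult}}

\begin{proof}
An $(a,b)$-weak agnostic learner returns a hypothesis with error at most $1/2-b$
on every distribution with $\OPT\leq1/2-a$.
\citet{Fel10} shows that such a learner can be boosted to error $\OPT/(1-2a)+\beta$,
in time polynomial in its running time, $1/b$ and $1/\beta$.
Theorem~\ref{thm:learn} with accuracy $\varepsilon/16$ gives an $(\varepsilon/4,\varepsilon/8)$-weak learner,
whose confidence can be raised by repetition and validation.
The claim follows from $1/(1-\varepsilon/2)\leq1+\varepsilon$.
\end{proof}

\end{document}
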